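# Distance to normality of Chebyshev accelerated Gibbs samplers driven by bounded symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chebyshev accelerated Gibbs sampler of Fox and Parker reproduces the mean and covariance of a normal target even when its noise is not normal. We determine how far the limit law is from the target when the noise is built from independent copies of a bounded symmetric variable, such as a coin flip. For every positive definite symmetric splitting, and every Chebyshev interval with endpoint ratio $\kappa\ge4$, the quadratic Wasserstein distance in the energy norm is comparable to the norm of a single cumulant tensor. The constants depend only on the noise law, and the ratio tends to an explicit limit as $\kappa\to\infty$, uniformly in the dimension. Consider coin flips and a nearly massless field on a periodic lattice of even side $L$ in $d\ge2$ dimensions. The squared distance has order $L^d$ for the Gibbs sampler, $L^{d-2}$ for accelerated red-black symmetric Gauss-Seidel, and $L^{d-3}$ for an accelerated Jacobi sampler. In the plane, the last of these turns coin flips into a field whose total distance from an exact normal sample tends to zero.

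## 1 Introduction

The link between Gibbs sampling of normal distributions and iterative linear solvers goes back to Adler (1981) and Goodman and Sokal (1989). Fox and Parker (2014, 2017) extended it to general matrix splittings and to polynomial acceleration. Their Chebyshev sampler for $N(0,A^{-1})$ has the same error polynomial as the Chebyshev solver for $Ax=b$.

Theorem 5 of Fox and Parker (2017) does not require normal noise. It prescribes two moments of the noise, and concludes that the iterates converge to a law $\Pi$ with the correct mean and covariance. That law is identified only when the noise is normal. We ask how close $\Pi$ is to the target otherwise. In particular, can each normal deviate be replaced by one random bit?

For the ordinary Gibbs sampler the answer is no, because the last sweep leaves its noise visible in the output. The Chebyshev sampler damps every mode at the same slow rate, so each mode accumulates many small contributions. The difficulty is to measure this effect on the whole sample when the dimension $n$ is much larger than the number of iterations.

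For bounded symmetric noise we obtain:

1. upper and lower bounds on the distance from $\Pi$ to the target that match up to constants independent of $n$;
2. the exact constant in the limit of a wide Chebyshev interval;
3. best-case and worst-case orders in terms of $n$ and $\kappa$, when $O(n)$ noise variables are used per iteration;
4. critical lattice dimensions for two local samplers, below which the whole sample is asymptotically normal.

### 1.1 Context and overview of results

After whitening, a draw from $\Pi$ has the form $\sum_a w_a\xi_a$, with fixed vectors $w_a$ and independent noise variables $\xi_a$. Let $\Delta$ be its quadratic Wasserstein distance from $N(0,I)$. For coin flips our main theorem states that

$$\Delta^2=\Big(\frac1{24}+o(1)\Big)\sum_{a,b}\langle w_a,w_b\rangle^4\qquad(\kappa\to\infty),\tag{1}$$

uniformly in the dimension, the target and the splitting. With $O(n)$ coins per iteration, the order of (1) lies between $n\kappa^{-3/2}$ and $n\kappa^{-1}$, and both extremes occur.

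Existing multivariate central limit theorems in this metric or in entropy include those of Zhai (2018), Bubeck and Ganguly (2018), Courtade, Fathi and Pananjady (2019) and Fang et al. (2026); see Zhilova (2026) for sums of signs. These work at the Berry-Esseen scale $\sum_a|w_a|^4$. Here that scale is $n\kappa^{-1/2}$, which diverges in all our lattice examples. No general theorem can replace it by (1), since an equally weighted sum of coins lies on a lattice.

Faster rates are known under further assumptions. In one dimension, Rio (2011) found asymptotic constants, Bobkov (2018) obtained higher-order rates under Cramér's condition, and Klartag and Sodin (2012) improved the Kolmogorov distance for generic weights. In higher dimensions, Fathi (2021) gained one order under a Poincaré inequality. Bonis (2024) gave an asymptotic upper bound, conjectured to be sharp, for identically distributed summands in fixed dimension with an absolutely continuous component. Formula (1) is two-sided, uniform in dimension, and holds for two-valued noise.

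Non-normal noise has long been used in Brownian dynamics (Dünweg and Paul, 1991). The arguments closest to ours compare a noisy step with a normal one after normal smoothing, and then apply a contraction (Cheng, Bartlett and Jordan, 2019; Paulin and Whalley, 2026). We follow that plan, letting the distant past of the chain supply the smoothing. We also use the Fisher information method of Otto and Villani (2000), as developed by Fathi and Bonis. Trigonometric test functions were used for cumulant lower bounds by Biermé et al. (2012). To obtain the exact constant in every dimension we use the partition theorem of Marcus, Spielman and Srivastava (2015).

### 1.2 Structure of the paper

Section 2 reviews the sampler and represents its limit. Section 3 treats linear functions of independent noise, and Section 4 applies those results to samplers. Section 5 works out examples. The longer proofs are in the Appendix.

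## 2 The Chebyshev accelerated sampler with general noise

### 2.1 The iteration

Let $A$ and $M$ be $n\times n$ symmetric positive definite matrices. Suppose that the spectrum of $M^{-1}A$ lies in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and that $\kappa=\lambda_{\max}/\lambda_{\min}\ge4$. The endpoints need not be eigenvalues. Put

$$\tau=\frac2{\lambda_{\max}+\lambda_{\min}},\qquad \sigma=e^{-\eta}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho=\frac{\kappa-1}{\kappa+1}=\frac1{\cosh\eta}.$$

Then $\eta\le\log3$, and $\eta$ has order $\kappa^{-1/2}$. The Chebyshev parameters are $\alpha_0=1$ and $\alpha_k=2\cosh(k\eta)/(\rho\cosh((k+1)\eta))$ for $k\ge1$. The sampler is

$$y^{(k+1)}=(1-\alpha_k)y^{(k-1)}+\alpha_ky^{(k)}+\alpha_k\tau M^{-1}\big(c^{(k)}-Ay^{(k)}\big).\tag{2}$$

For constant $\tau$, the noise covariance in Theorem 5 of Fox and Parker (2017) reduces to $(2/\alpha_k-1)(2M/\tau-A)$. We therefore fix any $n\times p$ matrix $F$ with $FF^T=2M/\tau-A$ and take

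$$c^{(k)}=\sqrt{2/\alpha_k-1}\;Fz^{(k)}.$$

**Standing assumption.** The entries of the vectors $z^{(k)}$ are independent, with a common law $\mu$ that is symmetric, has variance one, and has bounded support.

Let $r$ be the order of the first non-zero cumulant of $\mu$ after the second, and let $\chi$ be that cumulant. Thus $r\ge4$ is even. Coin flips have $(r,\chi)=(4,-2)$. The three-point law with masses $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$ has $(r,\chi)=(6,-6)$. Set

$$\gamma=\frac{|\chi|}{\sqrt{r\cdot r!}}.$$

Positive constants $c,C$, and those implied by $\asymp$, depend only on $\mu$ unless stated otherwise.

### 2.2 Convergence

Write $\mathcal W(X,Y)^2=\inf E|X-Y|^2$, the infimum being over couplings. Let $\mathcal W_A$ be the same distance for the norm $\|y\|_A=|A^{1/2}y|$. Throughout, $Z$ is a standard normal vector of the appropriate dimension.

Define

$$G=I-\tau A^{1/2}M^{-1}A^{1/2},\qquad H=(I-G^2)^{1/2},\qquad O=\tau H^{-1}A^{1/2}M^{-1}F.$$

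Then $\|G\|\le\rho$ and $OO^T=I$. In the coordinates $x=A^{1/2}y$, iteration (2) reads

$$x^{(k+1)}=\alpha_kGx^{(k)}+(1-\alpha_k)x^{(k-1)}+\sqrt{\alpha_k(2-\alpha_k)}\,HOz^{(k)}.\tag{3}$$

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds, and put

$$B_j=\sqrt{1-\sigma^4}\,\sigma^jU_j(G/\rho)HO,\qquad m=\lceil3/\eta\rceil.\tag{4}$$

**Lemma 1.** *The matrices (4) satisfy*

$$\sum_{j\ge0}B_jB_j^T=I,\qquad \sum_{j<m}B_jB_j^T\succeq\tfrac34I,\qquad \|B_j\|^2\le4\eta.$$

*Let $\Pi$ be the law of $A^{-1/2}\sum_jB_jz^{(j)}$. For any fixed initial state,*

$$\mathcal W_A(y^{(k)},\Pi)\le C(1+k\eta)\sigma^k\big(\|y^{(0)}\|_A+\sqrt n\big).$$

**Proof.** Appendix A.1. □

Our object of study is

$$\Delta=\mathcal W_A\big(\Pi,N(0,A^{-1})\big).$$

This distance is not normalized by the dimension, and the trivial bound is $\Delta^2\le2n$. When $\Delta$ is small, every statistic that is 1-Lipschitz for $\|\cdot\|_A$ has nearly the correct law.

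## 3 Linear functions of independent noise

Let $B$ be a matrix with finitely or countably many columns $w_a$ and finite Frobenius norm. Write $p_{ab}=\langle w_a,w_b\rangle$ and

$$S(B)=\Big\|\sum_aw_a^{\otimes r}\Big\|=\Big(\sum_{a,b}p_{ab}^{\,r}\Big)^{1/2},$$

where tensors carry the Hilbert-Schmidt norm. For independent $\xi_a\sim\mu$, the $r$th cumulant tensor of $\sum w_a\xi_a$ has norm $|\chi|S(B)$.

**Lemma 2.**

1. *$S(KB)\le\|K\|^rS(B)$ for any matrix $K$, and deleting columns does not increase $S$.*
2. *$S^{1/r}$ is subadditive and is at most the Frobenius norm.*
3. *If $BB^T\preceq I$ has rank at most $n$ and all $|w_a|\le\varepsilon$, then $S(B)^2\le n\varepsilon^{2r-4}$.*
4. *If some $N$ columns have total squared length $t$, then $S(B)^2\ge t^r/N^{r-1}$.*

**Proof.** For part 1, apply $K^{\otimes r}$ to the tensor, and note that $p_{ab}^r\ge0$.

For part 2, expand $\sum_a(w_a+w_a')^{\otimes r}$ into $2^r$ tensors. One with $i$ unprimed factors has squared norm $\sum p_{ab}^i(p'_{ab})^{r-i}$. By Hölder's inequality its norm is at most $S(B)^{i/r}S(B')^{(r-i)/r}$, and the binomial theorem gives subadditivity. Also $S(B)\le\sum|w_a|^r\le\|B\|_F^r$.

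Part 3 follows from $\sum p_{ab}^2\le n$ and $|p_{ab}|\le\varepsilon^2$. For part 4, keep the terms with $a=b$ and use convexity. □

The cumulant tensor always bounds the distance to normality from below.

**Theorem 3.** *Let $BB^T=I$ and $X=\sum w_a\xi_a$. Then $\mathcal W(X,Z)\ge cS(B)$. Moreover $\mathcal W(X,Z)\ge(\gamma-o(1))S(B)$ as $\sup_a|w_a|\to0$, uniformly in $B$ and in the dimension.*

**Proof.** Appendix A.2. □

The reverse inequality needs smoothing. We say that $X$ has *class* $(\varepsilon,\delta)$, where $0<\delta<1$, if it has covariance $I$ and is the sum of two independent terms:

- a finite sum $\sum w_a\xi_a$ with all $|w_a|\le\varepsilon$;
- a centred normal vector with covariance at least $\delta I$.

**Theorem 4.** *Let $X$ have class $(\varepsilon,\delta)$, and let $B$ have columns $w_a$. Then $\mathcal W(X,Z)\le C_\delta S(B)$, where $C_\delta$ depends only on $\mu$ and $\delta$. For fixed $\delta$, $\mathcal W(X,Z)\le(\gamma+o(1))S(B)$ as $\varepsilon\to0$, uniformly in $X$ and in the dimension.*

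**Proof.** Appendix A.3. □

## 4 Distance of the limit law from the target

### 4.1 The unaccelerated Gibbs sampler

Let $D$ be the diagonal of $A$, let $M_{\rm GS}$ be its lower triangle including the diagonal, and put $N_{\rm GS}=M_{\rm GS}-A$. The Gibbs sampler with noise law $\mu$ is

$$M_{\rm GS}\,y^{(k+1)}=N_{\rm GS}\,y^{(k)}+D^{1/2}z^{(k)}.$$

Its limit is a linear series in the noise with covariance $A^{-1}$ (Fox and Parker, 2017, Theorem 2).

**Corollary 5.** *If $A$ is positive definite and diagonally dominant, then for every fixed scan order the limit of the Gibbs sampler has $\Delta^2\asymp n$.*

**Proof.** After whitening, the last sweep contributes the $n$ columns of $B_0=A^{1/2}M_{\rm GS}^{-1}D^{1/2}$. Diagonal dominance gives $\|K\|\le2$ for $K=D^{-1/2}M_{\rm GS}D^{-1/2}$. Since $\|B_0K\|_F^2=\operatorname{tr}(D^{-1}A)=n$, we have $\|B_0\|_F^2\ge n/4$. Apply Lemma 2(4) and Theorem 3. □

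### 4.2 The accelerated sampler

No normal noise enters (2). Nevertheless its limit obeys the conclusion of Theorem 4.

**Theorem 6.** *In the setting of Section 2, let $B=(B_0,B_1,\dots)$ be given by (4). Then*

$$c\,S(B)\le\Delta\le C\,S(B).$$

*Furthermore $\Delta/S(B)\to\gamma$ as $\kappa\to\infty$, uniformly in $n$, $p$, $A$, $M$ and $F$.*

**Proof.** Appendix A.4. □

For coin flips $\gamma^2=4/96$, which gives (1).

**Corollary 7.** *In the same setting,*

$$c\,(n/p)^{r-1}\,n\,\kappa^{-(r-1)/2}\le\Delta^2\le C\,n\,\kappa^{-(r-2)/2}.$$

**Proof.** By Lemma 1, every column of $B$ has squared length at most $4\eta$, and the first $mp$ columns have total squared length at least $3n/4$. Use Theorem 6 and parts 3 and 4 of Lemma 2. □

The upper bound improves as the problem becomes more ill-conditioned. It can also be improved deliberately by lowering $\lambda_{\min}$, at the cost of more iterations.

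## 5 Examples

### 5.1 A scalar example ($n=1$)

Take $A=M=F=1$ and an interval centred at 1, so that $G=0$. With coin flips, $\Pi$ is the standardized Bernoulli convolution $\sqrt{1-\lambda^2}\sum_j\pm\lambda^j$, where $\lambda=\sigma^2$. Here $S(B)=(1-\lambda^2)/(1+\lambda^2)$, so

$$\Delta\sim(1-\lambda)/\sqrt{24}\qquad(\lambda\to1).$$

### 5.2 A periodic lattice ($n=L^d$)

Let $d\ge2$, let $L\ge4$ be even, and let $J$ average over nearest neighbours in $(\mathbb Z/L\mathbb Z)^d$. Take

$$A=I-\nu J,\qquad\nu=1-L^{-2}.$$

Like the first example of Fox and Parker (2017), this is a lattice Laplacian plus a small multiple of the identity. We compare two accelerated samplers, both with local noise and with $\kappa\asymp L^2$.

*Red-black SSOR with $\omega=1$.* Order the red sites first. Take $M=M_{\rm GS}M_{\rm GS}^T$, the interval $[1-\nu^2,1]$, and

$$F=\big(\sqrt{1-\nu^2}\,M_{\rm GS},\;N_{\rm GS}^T\big).$$

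This corresponds to one noise variable per site in each half sweep.

*Jacobi.* Take $M=I$ and the interval $[1-\nu,1+\nu]$. Let $F$ have a column $\sqrt{1-\nu}\,e_v$ for each site and a column $\sqrt{\nu/(2d)}\,(e_v+e_{v'})$ for each edge. Then $FF^T=I+\nu J$, as required.

**Theorem 8.** *With constants depending only on $\mu$ and $d$, the red-black SSOR sampler has $\Delta^2\asymp L^{d-r+2}$, and the Jacobi sampler has $\Delta^2\asymp L^{d-r+1}$.*

**Proof.** Appendix A.5. □

Thus both ends of Corollary 7 are attained on one target. By Lemma 1, the same orders hold for the actual iterate after $O(L\log L)$ steps from zero.

**Table 1.** Order of $\Delta^2$ on the lattice, for $d\ge2$.

| Sampler | Coin flips | Three-point noise |
|---|---|---|
| Gibbs | $L^d$ | $L^d$ |
| Chebyshev, red-black SSOR | $L^{d-2}$ | $L^{d-4}$ |
| Chebyshev, Jacobi | $L^{d-3}$ | $L^{d-5}$ |

With coin flips, the Jacobi sampler has $\Delta\to0$ for $d=2$, while $d=3$ is critical. Three-point noise gives $\Delta\to0$ for both accelerated samplers when $d=3$.

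## 6 Discussion

With normal noise, a sampler is described by its error polynomial. With other noise, the error polynomial no longer determines the quality of the sample. The two accelerated samplers in Table 1 need the same order of iterations, yet their values of $\Delta^2$ differ by a factor $L$. In the red-black sampler, half the modes average noise over time at a single site. The Jacobi iteration is a damped wave equation, and dispersion averages the noise over space as well.

There is a limit to what such averaging can do. By Theorem 3 and Lemma 2(4), any linear function of $N$ noise variables with covariance $A^{-1}$ has $\Delta^2\ge cn^r/N^{r-1}$. For coin flips, $\Delta\to0$ therefore requires $N/n^{4/3}\to\infty$. The Jacobi sampler has exactly this order of error, with $N\asymp nL$ the number of variables it uses in one relaxation time.

We have not treated skewed or unbounded noise. For SSOR in lexicographic order, Theorem 6 applies but we have not evaluated $S(B)$. We make no claim about total variation, since a finite run driven by coins has a discrete law.

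## A Appendix

### A.1 The limit of the accelerated sampler (Proof of Lemma 1)

We use a position-momentum form of the limiting iteration, as in Horowitz (1991). Set

$$\mathcal G=\begin{pmatrix}G&H\\-H&G\end{pmatrix}\begin{pmatrix}I&0\\0&\sigma^2I\end{pmatrix},\qquad \mathcal F=\sqrt{1-\sigma^4}\begin{pmatrix}H\\G\end{pmatrix}O.$$

The first factor of $\mathcal G$ is orthogonal. Hence $\mathcal G$ has singular values $1$ and $\sigma^2$, and

$$\mathcal G\mathcal G^T+\mathcal F\mathcal F^T=I,\qquad\|\mathcal F\|^2=1-\sigma^4\le4\eta.\tag{5}$$

Diagonalizing $G$ splits $\mathcal G/\sigma$ into $2\times2$ blocks $K$. The block for the eigenvalue $\rho t$, where $|t|\le1$, has determinant 1 and trace $2t$. By Cayley-Hamilton,

$$K^j=T_j(t)I+U_{j-1}(t)(K-tI).$$

Since $\mathcal F=\sigma^{-2}\sqrt{1-\sigma^4}\,\mathcal G\binom0O$, the upper right entry of this identity shows that the top half of $\mathcal G^j\mathcal F$ is $B_j$.

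The matrix $K-tI$ is traceless, with squared Frobenius norm $2(1-t^2)+4\sinh^2\eta$. So $\|K^j\|_F^2=2+4U_{j-1}(t)^2\sinh^2\eta$. Using $|U_{j-1}|\le j$ and $\eta\le\log3$, we get

$$\|\mathcal G^j\|\le e^{-j\eta}\sqrt{2+6j^2\eta^2},\qquad\|\mathcal G^m\|\le\tfrac12,\qquad m\eta\le5.\tag{6}$$

Iterating (5) gives $\sum_{j<k}\mathcal G^j\mathcal F(\mathcal G^j\mathcal F)^T=I-\mathcal G^k(\mathcal G^k)^T$. The three assertions about the $B_j$ follow.

By (3), the vectors $v_k=\cosh(k\eta)x^{(k)}$ satisfy $v_1=(G/\rho)v_0+\cosh\eta\,HOz^{(0)}$ and, for $k\ge1$,

$$v_{k+1}=2(G/\rho)v_k-v_{k-1}+\sqrt{\sinh2\eta\,\sinh2k\eta}\;HOz^{(k)}.$$

Solving this recursion gives

$$x^{(k)}=\frac{T_k(G/\rho)}{\cosh k\eta}x^{(0)}+\sum_{j<k}\vartheta_jB_{k-1-j}z^{(j)},$$

where $0<\vartheta_0\le2/\sqrt{1-\sigma^4}$ and $\vartheta_j=\sqrt{1-\sigma^{4j}}/(1+\sigma^{2k})$ for $j\ge1$.

Couple $x^{(k)}$ with $\sum_{i\ge0}B_iz^{(k-1-i)}$, extending the noise to negative times. The mean squared difference is at most

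$$4\sigma^{2k}|x^{(0)}|^2+n\sum_{j<k}(1-\vartheta_j)^2\|B_{k-1-j}\|^2+n\|\mathcal G^k\|^2.$$

Here $|1-\vartheta_j|\le2\sigma^{2j}$ for $1\le j<k$, and $\|B_i\|^2\le(1-\sigma^4)\|\mathcal G^i\|^2$. The stated bound now follows from (6). □

### A.2 A test function (Proof of Theorem 3)

For small $h>0$ define

$$\psi(s)=(-1)^{r/2}h^{-r}\sum_{i=0}^r(-1)^i\binom ri e^{i^2h^2/2}\cos(ihs).$$

In terms of Hermite polynomials, $e^{t^2/2}\cos(ts)=\sum_l(-1)^lt^{2l}\mathrm{He}_{2l}(s)/(2l)!$. An $r$th difference in $t$ removes all powers below $t^r$. So the Hermite expansion of $\psi$ begins with $\mathrm{He}_r$, and its higher terms give $E\psi'(Z)^2=r\cdot r!+O(h^4)$.

The characteristic function of $\mu$ has logarithm $-t^2/2+(-1)^{r/2}\chi t^r/r!+O(t^{r+2})$ near zero. For a unit vector $u$, put $q(u)=\sum_b\langle u,w_b\rangle^r$. Since $\sum_b\langle u,w_b\rangle^2=1$, we have $q(u)\le1$ and

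$$e^{t^2/2}E\cos(t\langle u,X\rangle)=1+(-1)^{r/2}\frac{\chi t^r}{r!}q(u)+O\big(t^{r+2}q(u)\big).$$

Hence $E\psi(\langle u,X\rangle)=(\chi+O(h^2))q(u)$, uniformly in $u$ and $B$.

Discard zero columns, write $u_a=w_a/|w_a|$, and let

$$f(x)=\sum_a|w_a|^r\psi(\langle u_a,x\rangle).$$

With $S=S(B)$, we have $Ef(Z)=0$ and $Ef(X)=(\chi+O(h^2))S^2$.

The Hermite expansion of $\psi'$ begins in degree $r-1$, so

$$\big|E\,\psi'(\langle u_a,Z\rangle)\psi'(\langle u_b,Z\rangle)\big|\le|\langle u_a,u_b\rangle|^{r-1}\big(r\cdot r!+O(h^4)\big).$$

Therefore $E|\nabla f(Z)|^2\le(r\cdot r!+O(h^4))S^2$. With $\varepsilon=\sup|w_a|\le1$, the identity $\sum w_aw_a^T=I$ also gives $\|\nabla^2f\|\le\varepsilon^{r-2}\|\psi''\|_\infty$ in operator norm.

Apply Taylor's theorem along an optimal coupling of $X$ and $Z$, and divide by $S^2$. The ratio $t=\mathcal W(X,Z)/S$ satisfies

$$|\chi|-Ch^2\le\big(\sqrt{r\cdot r!}+Ch^2\big)t+C_h\varepsilon^{r-2}t^2.$$

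Fixing a small $h$ gives $t\ge c$. Letting $\varepsilon\to0$ and then $h\to0$ gives the second assertion. □

### A.3 Fisher information after smoothing (Proof of Theorem 4)

Write $X=Y+\sqrt\delta Z$, with $Z$ independent of $Y$ and of the $\xi_a$. Let $\varrho$ be the density of $X$, and put

$$\mathsf s=X+\nabla\log\varrho(X),\qquad\mathcal I(X)=E|\mathsf s|^2.$$

We use the inequality of Otto and Villani (2000),

$$\mathcal W(X,Z)\le\int_0^\infty\mathcal I(X_t)^{1/2}dt,\qquad X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z',$$

where $Z'$ is an independent standard normal vector. Each $X_t$ has class $(\varepsilon,\delta)$, with $S=S(B)$ replaced by $e^{-rt}S$. It therefore suffices to prove that

$$\mathcal I(X)^{1/2}\le C_\delta S\qquad\text{and}\qquad\mathcal I(X)^{1/2}\le\Big(\frac{|\chi|}{\sqrt{(r-1)!}}+o(1)\Big)S.\tag{7}$$

*Step 1: a representation of the score.* Let $g$ be a smooth, compactly supported vector field. Put

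$$f_a(u)=E\langle w_a,g(X+(u-\xi_a)w_a)\rangle,\qquad\Lambda f=E[\xi f(\xi)-f'(\xi)],\quad\xi\sim\mu.$$

The normal part of $X$ cancels on integration by parts, leaving

$$E\langle\mathsf s,g(X)\rangle=E[\langle X,g(X)\rangle-\operatorname{div}g(X)]=\sum_a\Lambda f_a.\tag{8}$$

Let $\mu$ be supported in $[-\beta,\beta]$. The functional $\Lambda$ vanishes on polynomials of degree at most $r-2$. By Taylor's formula,

$$\Lambda f=\int_{-\beta}^\beta K(u)f^{(s)}(u)\,du,\tag{9}$$

with $s=r-1$ and a bounded kernel $K$ depending only on $\mu$.

Shifting $Z$ gives $f_a(u)=E[\langle w_a,g(X)\rangle e_a(u-\xi_a)]$, where

$$e_a(v)=\exp\Big(\frac{v\langle w_a,Z\rangle}{\sqrt\delta}-\frac{v^2|w_a|^2}{2\delta}\Big),\qquad E\,e_a(v)e_b(v')=e^{vv'p_{ab}/\delta}.$$

Differentiating the last identity $s$ times in each variable gives a quantity bounded by $C_\delta|p_{ab}|^s$ for $|v|,|v'|\le2\beta$. Put $R_a=\int K(u)e_a^{(s)}(u-\xi_a)\,du$. For any functional of the form (9) we obtain

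$$\sum_a\Lambda f_a=E\Big\langle g(X),\sum_aw_aR_a\Big\rangle,\qquad|E R_aR_b|\le C_\delta|p_{ab}|^s.\tag{10}$$

By (8), $\mathsf s=E[\sum w_aR_a\mid X]$. Hence $\mathcal I(X)\le C_\delta\sum|p_{ab}|^r$, which is the first bound in (7). For a unit vector $u$ we also get

$$E\langle u,\mathsf s\rangle^2\le C_\delta\sum_a\langle u,w_a\rangle^2\sum_b|p_{ab}|^{r-1}\le C_\delta\varepsilon^2,\tag{11}$$

because $\sum_bp_{ab}^2\le|w_a|^2$.

*Step 2: the leading term.* The functional $\Lambda f-\chi Ef^{(r-1)}(\xi)/(r-1)!$ vanishes on polynomials of degree at most $r-1$. It thus has the form (9) with $s=r$. Write $T=\sum w_a^{\otimes r}$ and $\|g\|^2=E|g(X)|^2$. Since $\sum|p_{ab}|^{r+1}\le\varepsilon^2S^2$, (10) gives

$$\Big|E\langle\mathsf s,g(X)\rangle-\frac\chi{(r-1)!}E\langle T,\nabla^{r-1}g(X)\rangle\Big|\le C_\delta\varepsilon S\|g\|.\tag{12}$$

*Step 3: splitting into independent parts.* Corollary 1.5 of Marcus, Spielman and Srivastava (2015) states the following. If $\sum v_av_a^T=I$ and $|v_a|\le t$, then for every $N$ the indices can be partitioned into $N$ sets, on each of which $\|\sum v_av_a^T\|\le(N^{-1/2}+t)^2$. By adding short vectors, the same holds when $\sum v_av_a^T\preceq I$.

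Fix $N\ge r$ and apply this to $w_a/\sqrt{1-\delta}$. For small $\varepsilon$, each set has $\sum w_aw_a^T\preceq(1-\delta/2)I/N$. We can then divide the normal part of $X$ among the sets so that $X=X_1+\dots+X_N$ in law, with independent terms of covariance $I/N$. Each $\sqrt NX_i$ has class $(\sqrt N\varepsilon,\delta/2)$.

Let $Y_i=-\nabla\log\varrho_i(X_i)$, where $\varrho_i$ is the density of $X_i$. These vectors are independent and centred. By (11), their covariances are at most $N(1+o(1))I$ as $\varepsilon\to0$. For $i_1<\dots<i_{r-1}$, integrating by parts once in each $X_{i_l}$ gives

$$E\langle T,\nabla^{r-1}g(X)\rangle=E\big\langle g(X),T[Y_{i_1},\dots,Y_{i_{r-1}}]\big\rangle.$$

The $\binom N{r-1}$ contractions on the right are mutually orthogonal in $L^2$. Each has second moment at most $(1+o(1))N^{r-1}S^2$. Averaging them yields

$$|E\langle T,\nabla^{r-1}g(X)\rangle|\le(1+o(1))\,N^{(r-1)/2}\binom N{r-1}^{-1/2}S\|g\|.$$

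Let $\varepsilon\to0$ and then $N\to\infty$. The coefficient of $S\|g\|$ tends to $\sqrt{(r-1)!}$. Together with (12), this proves the second bound in (7). □

### A.4 Smoothing by the past (Proof of Theorem 6)

The lower bounds follow from Theorem 3 and Lemma 1.

For the upper bounds, write $\mathcal G^j\mathcal F=\binom{B_j}{B_j'}$ and $B'=(B_0',B_1',\dots)$. We first show that

$$S\binom B{B'}\le CS(B).\tag{13}$$

Let $(P_i,Q_i)$ be the top block row of $\mathcal G^i$. Its blocks are symmetric and have norm at most 1. From A.1, $B_j=\sigma^{-2}\sqrt{1-\sigma^4}\,Q_{j+1}O$, and so

$$\sum_{i\ge1}Q_i^2=\frac{\sigma^4}{1-\sigma^4}I.$$

Also $P_iB+Q_iB'=B^{[i]}$, where $B^{[i]}=(B_i,B_{i+1},\dots)$. Therefore

$$B'=\frac{1-\sigma^4}{\sigma^4}\sum_{i\ge1}Q_i\big(B^{[i]}-P_iB\big).$$

By (6), $\sum\|Q_i\|\le2m$. Lemma 2 gives $S(B^{[i]})\le S(B)$, and then

$$S(B')^{1/r}\le4m\,\sigma^{-4}(1-\sigma^4)\,S(B)^{1/r}\le CS(B)^{1/r}.$$

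Subadditivity now gives (13).

Let $\zeta=\sum_{j\ge0}\mathcal G^j\mathcal Fz^{(j)}$. For each integer $\ell\ge1$,

$$\zeta=\sum_{j<\ell m}\mathcal G^j\mathcal Fz^{(j)}+\mathcal G^{\ell m}\zeta',$$

where $\zeta'$ is a copy of $\zeta$ independent of the finite sum. Define $\zeta_\ell$ by replacing $\zeta'$ with a standard normal vector. By (6),

$$\mathcal W(\zeta,\zeta_\ell)\le2^{-\ell}\,\mathcal W(\zeta,Z).\tag{14}$$

The normal part of $\zeta_\ell$ has covariance at least $\sigma^{4\ell m}I\succeq e^{-20\ell}I$. So by (5), $\zeta_\ell$ has class $(2\sqrt\eta,e^{-20\ell})$.

Take $\ell=1$. The triangle inequality and (14), followed by Theorem 4 and (13), give

$$\Delta\le\mathcal W(\zeta,Z)\le2\,\mathcal W(\zeta_1,Z)\le CS(B).$$

For general $\ell$, the top half of $\zeta_\ell$ has the same class, and its weights are among the columns of $B$. Theorem 4 and (14) give

$$\Delta\le\big(\gamma+o(1)+C2^{-\ell}\big)S(B)$$

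as $\eta\to0$ with $\ell$ fixed. Finally let $\ell\to\infty$. □

### A.5 Lattice samplers (Proof of Theorem 8)

Here $\eta\asymp1/L$ and $p\asymp n$, and constants may depend on $d$. Corollary 7 supplies the upper bound for SSOR and the lower bound for Jacobi.

**Lower bound for SSOR.** The red rows of $M$ and $A$ coincide. The red rows of $M_{\rm GS}$ are rows of the identity, and those of $N_{\rm GS}^T$ vanish. Multiply (2) by $M$. Each red coordinate $(Ay)_v$ then obeys a closed scalar recursion, driven by one noise variable per iteration.

These coordinates equal $\langle A^{1/2}e_v,x\rangle$, and the $n/2$ vectors $A^{1/2}e_v$ are orthonormal. By Lemma 1, the first $m$ weights of each recursion have squares summing to at least $3/4$. The corresponding diagonal entry of $\sum w_a^{\otimes r}$ is thus at least $(3/4)^{r/2}m^{1-r/2}$. Hence $S(B)^2\ge cn\eta^{r-2}$, and Theorem 6 applies.

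**Upper bound for Jacobi.** Let $S_4$ denote $S$ with $r=4$. Since $|p_{ab}|\le4\eta$, it suffices to show that $S_4(B)^2\le Cn\eta^3$.

*Step 1: reduction to a wave kernel.* Here $G/\rho=J$. Its Fourier symbol is

$$\cos\theta(q)=\frac1d\sum_{i=1}^d\cos q_i,\qquad\theta\in[0,\pi].$$

Write $B_j=\tilde B_jO$, where $\tilde B_j=\sqrt{1-\sigma^4}\,\sigma^jU_j(J)H$. The columns of $O$ are translates of $d+1$ vectors, whose symbols $o_e$ satisfy $\sum_e|o_e(q)|^2=1$. In the Fourier basis, each entry of $\sum w_a^{\otimes4}$ for $B$ is the corresponding entry for $\tilde B$ multiplied by $\sum_e\prod_{i=1}^4o_e(q^{(i)})$. This factor has modulus at most 1, so $S_4(B)\le S_4(\tilde B)$.

Let $P_0$ project onto the frequencies $0$ and $(\pi,\dots,\pi)$. By Lemma 2(3), $S_4(P_0\tilde B)^2\le C\eta^2\le Cn\eta^3$.

At every other grid frequency $\sin\theta\ge c/L$, so $(1-\rho^2\cos^2\theta)^{1/2}/\sin\theta\le C$. Hence $(I-P_0)\tilde B=K\Psi$ with $\|K\|\le C$, where

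$$\Psi_j=\sqrt{1-\sigma^4}\,\sigma^j\begin{pmatrix}\sin(j+1)\Theta\\ \cos(j+1)\Theta\end{pmatrix},\qquad\Theta=\arccos J.$$

Now $\Psi_j^T\Psi_l=(1-\sigma^4)\sigma^{j+l}\cos((j-l)\Theta)$. If $u_t$ is the convolution kernel of $e^{it\Theta}$, it follows that

$$S_4(\Psi)^2\le Cn\eta^3\mathcal E,\qquad\mathcal E=\sum_{t\in\mathbb Z}\sigma^{4|t|}\sum_v|u_t(v)|^4.$$

By Lemma 2 it remains to prove that $\mathcal E\le C$.

*Step 2: passage to continuous frequencies.* Put $\psi_s(q)=\theta(q+s)-\theta(q)$. By Parseval's identity, $\mathcal E$ is the average of $\mathsf P(\psi_s(q)-\psi_s(q'))$ over grid frequencies $s,q,q'$, where

$$\mathsf P(\phi)=\sum_t\sigma^{4|t|}e^{it\phi}\asymp\frac\eta{\eta^2+\sin^2(\phi/2)}.$$

We have $\partial_i\theta=\sin q_i/(d\sin\theta)$ and $\sin^2\theta\ge d^{-1}\sum\sin^2q_i$, so $\theta$ is 1-Lipschitz. Moving $s,q,q'$ within their grid cells therefore changes $\mathsf P$ by a bounded factor. We may thus take them independent and uniform on the continuous torus. Using Parseval again,

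$$\mathcal E\le C\,E_s\|g_s\|_2^2,\tag{15}$$

where $g_s$ is the density of $\psi_s(q)$ on $[-\pi,\pi]$. Its existence is shown in Step 4.

*Step 3: spread of the group velocity.* Let $V=(\partial_1\theta,\partial_2\theta)$. We claim that, for some $\epsilon>0$,

$$\Pr\big(|V(q)-V(q')|_\infty\le\lambda\big)\le C\lambda^{1+\epsilon},\qquad0<\lambda\le2.\tag{16}$$

Fix $v\in\mathbb R^2$ and a unit vector $e\perp v$. By symmetry assume $|e_1|\ge|e_2|$. If $|V(q)-v|_\infty\le\lambda$, then $|\sin q_1+(e_2/e_1)\sin q_2|\le2d\lambda$. Given $q_2$, the arcsine law bounds the probability of this by $C\lambda/\sqrt{\lambda+\cos^2q_2}$. Integrating over $q_2$ gives

$$\sup_v\Pr\big(|V(q)-v|_\infty\le\lambda\big)\le C\lambda\log(4/\lambda).\tag{17}$$

Let $\mathcal J$ be the Jacobian determinant of $V$ in $(q_1,q_2)$. Then $\mathcal J\sin^6\theta$ is a trigonometric polynomial, and it is non-zero at $(q_1,q_2)=(0,\pi)$. For a fixed non-zero trigonometric polynomial, the set where its modulus is at most $t$ has measure $O(t^c)$ for some $c>0$. This follows from Carbery and Wright (2001) after a half-angle substitution. So $\Pr(|\mathcal J|\le t)\le Ct^c$.

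Fix $q_3,\dots,q_d$ and $v$. The solutions of $V=v$ with $\mathcal J\ne0$ are isolated. Substituting $\sin q_i=dv_i\sin\theta$ identifies them with isolated real solutions of three quadratic equations in $(\cos q_1,\cos q_2,\sin\theta)$. Their number is at most an absolute constant (Milnor, 1964). By change of variables, $V$ restricted to $\{|\mathcal J|>t\}$ has density at most $C/t$.

Now split according to whether $|\mathcal J(q)|>t$. In the first case condition on $q'$. In the second, condition on $q$ and use (17). The probability in (16) is at most

$$C\lambda^2/t+Ct^c\lambda\log(4/\lambda).$$

Taking $t=\sqrt\lambda$ proves the claim.

*Step 4: the density bound.* For $\lambda=2,1,\frac12,\dots$ consider the set of $q$ on which

$$\lambda/2<\max_{i=1,2}|\partial_i\psi_s(q)|\le\lambda.$$

By (16), its measure averaged over $s$ is at most $C\lambda^{1+\epsilon}$, and these sets cover almost every pair $(s,q)$.

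Write $\theta'=\theta(q+s)$. The equation $\psi_s(q)=\phi$ implies

$$\cos^2\theta+\cos^2\theta'-2\cos\phi\,\cos\theta\cos\theta'=\sin^2\phi.$$

On a coordinate line this is a trigonometric equation of degree at most two. It holds identically for at most two values of $\cos\phi$. So $\psi_s$ takes almost every value at most four times on that line.

By a one-dimensional change of variables, the set indexed by $\lambda$ contributes a density $g_{s,\lambda}\le C/\lambda$ to the law of $\psi_s(q)$. Consequently

$$E_s\|g_{s,\lambda}\|_2^2\le(C/\lambda)\,E_s\|g_{s,\lambda}\|_1\le C\lambda^\epsilon.$$

Summing over $\lambda$ by Minkowski's inequality bounds the right side of (15) by a constant. □
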